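# Distributed SGD with Sketching: Paying for the Dimension Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched-SGD (Ivkin et al., 2019) keeps every message short, but its convergence guarantee requires each worker to send more than $d$ numbers in total, where $d$ is the number of parameters. We give a Count Sketch algorithm whose guarantee contains theirs and is much stronger when the minimizer is close to $s$-sparse. We assume nothing about heavy hitters in the gradients or about the sizes of the nonzero weights. Let $\kappa$ be the condition number. Once each worker may send $\tilde O(s\kappa)$ numbers, the algorithm attains, with high probability, the rate of accelerated SGD that is told the support in advance. For an $s$-sparse minimizer and exact gradients, accuracy $\varepsilon$ costs $O((s+\log d)\sqrt\kappa\log(1/\varepsilon))+\tilde O(s\kappa)$ numbers per worker. In high dimension, earlier techniques give $\tilde O(s\kappa\log(1/\varepsilon))$. We also prove that the one-time cost is necessary: every protocol needs $\Omega(\min\{s\kappa,d\})$ bits to reach constant relative accuracy.

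## 1 Introduction

In data-parallel training, $W$ workers compute stochastic gradients and a parameter server combines them. For a large model, moving the gradients can take longer than computing them. Linear sketches suit this setting because the server can average them without decoding, so the traffic on a link does not grow with $W$.

Ivkin et al. (2019) built Sketched-SGD on this observation. Consider an $L$-smooth, $\mu$-strongly convex objective whose stochastic gradients have variance $\sigma^2$ and second moment $G^2$. Their main theorem states that, with probability $1-\delta$, $T$ rounds with messages of length $O(k\log(dT/\delta))$ give expected error

$$O\left(\frac{\sigma^2}{\mu T}+\frac{d^2G^2L}{k^2\mu^2T^2}+\frac{d^3G^3}{k^3\mu T^3}\right).\tag{1}$$

This bound is uninformative until $kT$ exceeds $d$. Its proof uses the sketch only as a $k/d$-contraction, a property shared by $k$ random coordinates.

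We look for sparsity in the solution and allow all gradients to be dense. Let $\kappa=L/\mu$, let $\Delta$ be the initial error, and let $\Gamma_s$ be the error of the best $s$-sparse vector. With messages of length $k\ge\log d$, and on an event of high probability, our algorithm has expected error

$$O\left(\frac{\sigma^2}{\mu T}\right)+\Delta\exp\left(-\frac{cT}{\sqrt\kappa\,(1+s/k)}\right)+3\Gamma_s$$

once $T$ passes a threshold of order $\tilde O(\sqrt\kappa+s\kappa/k)$. The dimension appears only in this threshold, and only logarithmically. The underlying fact is that the effort needed to locate new coordinates, summed over all scales of accuracy, is $O(s)$.

## 2 Related Work

Error feedback (Stich et al., 2018) underlies (1), and its guarantees have since been sharpened. With a $k/d$-contraction, NEOLITHIC (He et al., 2023) needs $\tilde O(\sigma^2/(\mu\varepsilon)+(d/k)\sqrt\kappa\log(1/\varepsilon))$ rounds. This is optimal up to logarithms for zero-respecting methods and worst-case compressors.

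Among sketching methods, FetchSGD (Rothchild et al., 2020) avoids the factor $d/k$ by assuming that sums of gradients contain heavy hitters. Yue et al. (2023) and Omiya et al. (2026) exploit the spectrum of the Hessian. The costs of Yue et al. scale with $\sum_i\lambda_i/\mu$ or $\sum_i\sqrt{\lambda_i/\mu}$, where the $\lambda_i\ge\mu$ bound the Hessian eigenvalues. Both sums are at least $d$.

The closest results use $\ell_1$ geometry. Acharya et al. (2019) obtain sublinear communication for norm-bounded learning problems. Shamir (2017) and Gorbunov et al. (2022) reduce the dimension dependence of methods based on random directions, and Dorn et al. (2026) prove matching lower bounds in certain accuracy ranges. Juditsky et al. (2023) and Ilandarideva et al. (2023) recover sparse minimizers by restarted mirror descent when the noise shrinks with the error, as sketching noise does.

The table compares the numbers sent per worker for $\sigma=0$, an $s$-sparse minimizer with $s\ge\log d$, and constant success probability. The second row is our calculation of what the methods of Ilandarideva et al. and Gorbunov et al. give when run on sketches with restarts.

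| Method | Communication |
|---|---|
| Accelerated compression | $\tilde O(d\sqrt\kappa\log(\Delta/\varepsilon))$ |
| Restarted $\ell_1$ methods | $\tilde O(\min\{s\kappa,\sqrt{sd\kappa}\}\log(\Delta/\varepsilon))$ |
| Theorem 1 | $O(s\sqrt\kappa\log(\Delta/\varepsilon))+\tilde O(s\kappa)$ |
| Theorem 2 (any protocol) | $\Omega(\min\{s\kappa,d\})$ bits |

Several of our ingredients are borrowed:

- Combining a sketch with exact values of selected coordinates comes from Ivkin et al.
- The inner loop is a dual-averaging form of accelerated SGD (Lan, 2012).
- The small-ball estimate for Count Sketch is due to Minton and Price (2014).
- Counting coordinates by scale is related to the iteration bound for CoSaMP (Needell and Tropp, 2009).
- Our random sketch sizes resemble the universal restarts of Luby et al. (1993).

Communication lower bounds for sparse problems were proved by Braverman et al. (2016) for statistical estimation and by Kacham and Woodruff (2022) for the Lasso value. Ours embeds lopsided set disjointness (Pătraşcu, 2011). It uses the conditioning of Barak et al. (2013) and a comparison with twice-intersecting inputs in the spirit of Göös and Watson (2016).

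## 3 Preliminaries

**SGD.** The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm $\|\cdot\|$, with minimizer $w^*$. All parties know $L$, $\mu$ and a starting point $w_0$, and they share randomness. Write

$$\Gamma(w)=f(w)-f(w^*),\qquad \Delta=\Gamma(w_0),\qquad \Gamma_s=\min_{\|u\|_0\le s}\Gamma(u),\qquad \ell=\ln(ed).$$

In one *round*, each worker may compute one stochastic gradient, send $k$ numbers and receive $k$ numbers. Given the past, the average of the workers' gradients at a common point $w$ has mean $\nabla f(w)$ and variance at most $\sigma^2$. We need no bound $G$ and no similarity between workers.

The vector $u_U$ agrees with $u$ on the index set $U$ and is zero elsewhere. We use the standard inequality for a convex $M$-smooth function $F$:

$$F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac1{2M}\|\nabla F(x)-\nabla F(y)\|^2.\tag{2}$$

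**Count Sketch.** Each row of a Count Sketch (Charikar et al., 2002) gives every coordinate an independent uniform sign and column, and stores the signed sum of each column. The estimate $\hat g_i$ is the median over rows of the sign of $i$ times the counter of $i$. The table is linear in $g$.

Fix $q=2\lceil\ell\rceil$ and $n=\lceil40\sqrt\kappa\rceil$. For real $m>0$, the *level-$m$ sketch* has $2q+1$ rows and $2+\lfloor20000\,mn\rfloor$ columns. If this is more than $d$ entries, the vector itself is sent and $\hat g=g$. We pair the sketch with the potential

$$\Psi_m(\beta)=\min_{\zeta\in\mathbb R^d}\left\{m\|\zeta\|_q^2+\tfrac12\|\beta-\zeta\|^2\right\}.$$

This Moreau envelope is convex and $1$-smooth, and it has its minimum value $0$ at the origin. Its conjugate satisfies

$$\Psi_m^*(v)\le\tfrac12\|v\|^2+\frac{\|v\|_1^2}{4m}.\tag{3}$$

At level $0$ we have $\Psi_0\equiv0$, and no sketch is sent.

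## 4 Multiscale Sketched SGD

Workers send the gradient exactly on a subspace of dimension at most $s+1$, determined by the current weights. A sketch lets the iterate move outside this subspace. The server returns the averaged message, and all workers perform the same update. A long message is spread over several rounds.

Let $A_t=t^2/(16L)$ and $a_t=A_t-A_{t-1}$, and let $P_V$ be the orthogonal projection onto $V$.

**Algorithm 1: Stage$(w,V,m,B)$.** Set $x_0=z_0=w$ and $\alpha_0=\beta_0=0$. For $t=1,\dots,n$:

1. Set $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
2. Each worker averages $B$ stochastic gradients at $y_t$. It sends the inner products of the result with a common orthonormal basis of $V$, and a level-$m$ sketch with fresh shared hashes.
3. The server averages the messages and returns the average. This gives everyone $P_Vg_t$ and $\hat g_t$, where $g_t$ is the averaged gradient.
4. Set $\alpha_t=\alpha_{t-1}-a_tP_Vg_t$ and $\beta_t=\beta_{t-1}-a_t\hat g_t$. At level $0$, $\beta_t$ is not needed.
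5. Set $z_t=w+\alpha_t+\nabla\Psi_m(\beta_t)$ and $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.

Return $x_n$.

**Algorithm 2: Step$(w,m,B)$.**

1. Let $S$ index the $s$ largest entries of $w$ in magnitude, and let $V=\operatorname{span}(\{w\}\cup\{e_i:i\in S\})$.
2. Compute $x=\text{Stage}(w,V,m,B)$.
3. Return $\text{Stage}(w,\operatorname{span}\{x-w\},0,B)$.

The last line protects against a level that was too low. The full algorithm uses the time scales

$$\tau=\sqrt\kappa\left(1+\frac{s+\ell}{k}\right),\qquad \tau_1=\sqrt\kappa+\frac{\min\{d\sqrt\kappa,\ s\kappa\ell\}}{k},\qquad T_0=\left(\sqrt\kappa+\frac{s\kappa\ell}{k}\right)\ln(e\kappa\ell).$$

It also uses $Q=1+s\kappa\ell/(k\tau)$, $r=Q\ln(eQ)$, and absolute constants $c_0$ (small) and $C_0$ (large).

**Algorithm 3: Multiscale Sketched SGD$(s,k,T)$.** Start from $w=w_0$.

1. *Search*, only if $T\ge C_0T_0$. Let $N=\lfloor c_0T/\tau\rfloor$. Draw independent uniform $\omega_1,\dots,\omega_N\in(0,1]$ and set $m_t=s\min\{1,1/(r\omega_t)\}$. If $\sum_tm_t\le4Ns/Q$, set $w\leftarrow\text{Step}(w,m_t,\lceil\tau/\sqrt\kappa\rceil)$ for $t=1,\dots,N$.
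2. *Finish.* Let $J=\lfloor c_0T/\tau_1\rfloor$. For $j=1,\dots,J$, set $w\leftarrow\text{Step}(w,s,B_j)$ with $B_j=\lceil2^{j-J}T/(16n)\rceil$.
3. Return $\hat w=w$.

All proofs are in the supplementary material.

**Theorem 1 (strongly convex, smooth).** There are absolute constants $c,C>0$ with the following property. For all integers $1\le s\le d$ and $k,T,W\ge1$, Algorithm 3 uses at most $T$ rounds, and:

1. For every $T$,
$$\mathbb E\,\Gamma(\hat w)\le\frac{C\sigma^2}{\mu T}+8\Delta e^{-cT/\tau_1}+3\Gamma_s.$$
2. If $T\ge CT_0$, there is an event $\mathcal E$ of probability at least $1-e^{-cT/T_0}$ such that
$$\mathbb E\left[\Gamma(\hat w)\mathbf 1_{\mathcal E}\right]\le\frac{C\sigma^2}{\mu T}+\Delta e^{-cT/\tau}+3\Gamma_s.$$

**Remarks**

1. Part 1 implies (1). Take $s=d$ and $k\le d$, so that $\Gamma_s=0$ and $\tau_1\le2d\sqrt\kappa/k$. The second-moment assumption gives $\Delta\le G^2/(2\mu)$, and $e^{-x}\le x^{-2}$ then yields the second term of (1). The third term, the failure probability and the logarithm in the message length disappear. This dense case is essentially known from accelerated compression. The main new claim is part 2.
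2. Suppose $\sigma=\Gamma_s=0$ and take $k=s+\lceil\ell\rceil$. By part 2 and Markov's inequality, $\Gamma(\hat w)\le\varepsilon$ holds with probability $1-\delta$ after each worker sends and receives
$$O\left((s+\ell)\sqrt\kappa\,\log\frac\Delta\varepsilon+s\kappa\ell\,\log(e\kappa\ell)\log\frac2\delta\right)$$
numbers, for any $\varepsilon<\Delta$.
3. The nonzero entries of $w^*$ may span arbitrarily many orders of magnitude. New coordinates can therefore become relevant throughout the run, and there need not be an early time at which the support is known.
4. By translation, sparsity may be measured relative to any known vector, such as a pretrained model.

**Proof Sketch.** Let $u$ be the best $s$-sparse vector. At distance about $R$ from $u$, the part of $u$ outside the top $s$ coordinates of the iterate has Euclidean norm at most about $R$. A step reduces the expected error by a constant factor if its level is at least

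$$\nu(R)=R^{-2}\max\{\|u_U\|_1^2:\ U\subseteq\operatorname{supp}u,\ \|u_U\|\le R\}.$$

Always $\nu(R)\le s$, which gives part 1. Part 2 rests on the fact that $\nu$ cannot be large at many scales.

**Lemma 1.** For every $s$-sparse $u$, $\ \sum_{j\in\mathbb Z}\nu(2^j)\le4s$.

The algorithm does not know $\nu(R)$. With its random levels, it waits about $1+r\nu(R)/s$ steps for a sufficient one, so the extra waiting totals $O(r)$ steps over all scales. A concave potential makes this argument rigorous even though the error is random and can increase. The finishing phase removes the noise accumulated during the search.

## 5 Lower Bound

Let two workers hold convex quadratics whose average $f$ is $\mu$-strongly convex and $\kappa\mu$-smooth, and let $w_0=0$. Each worker knows its function exactly. The workers and the server may run any randomized interactive protocol, after which the server outputs $\hat w$. The cost is the expected total number of bits on the worst instance.

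**Theorem 2.** Let $\kappa\ge8$ and $1\le s\le d$, with $d$ larger than an absolute constant.

1. A protocol with $\mathbb E\,\Gamma(\hat w)\le\Delta/40$ whenever $w^*$ is $s$-sparse has cost $\Omega(D\log(ed/D))$, where $D=\min\{s\kappa,d\}$.
2. Let $J\ge1$ be an integer and let $d\ge(s\kappa J)^2$. There is a set $K$ satisfying $\|u-u'\|_1\le4\sqrt s\,\|u-u'\|$ for all $u,u'\in K$, such that a protocol with $\mathbb E\,\Gamma(\hat w)\le4^{-J}\Delta/40$ whenever $w^*\in K$ has cost $\Omega(s\kappa J\log d)$.

Theorem 1 counts real numbers, whereas Theorem 2 counts bits. For $d\ge s\kappa$, part 1 shows that the one-time cost is optimal up to logarithms and the word length. In particular, its factor $\kappa$ cannot be accelerated to $\sqrt\kappa$.

Part 2 explains the product form of the earlier bounds. An analysis that uses sparsity only through the comparison of $\ell_1$ and $\ell_2$ norms must pay $s\kappa\log d$ at every scale.

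## 6 Discussion

For a sparse solution, ignorance of the support costs $\tilde O(s\kappa)$ communication once, whatever the target accuracy. When $d\ge s\kappa$ this cost cannot be avoided. Some structure is needed for any guarantee sublinear in $d$, as Theorem 2 with $s=d$ shows.

We do not know whether the factor $\ln(e\kappa\ell)$ in $T_0$, or the exceptional event in part 2 of Theorem 1, can be removed. The exponential rate matches accelerated SGD on the known support, but we do not prove it optimal among all protocols. The constants are not optimized, and we have run no experiments.

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
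- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- M. Göös, T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 2016.
- E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. *SIAM J. Optim.*, 2022.
- Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
- S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.
- N. Ivkin, D. Rothchild, E. Ullah, V. Braverman, I. Stoica, R. Arora. Communication-efficient distributed SGD with sketching. arXiv:1903.04488, 2019.
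- A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Information and Inference*, 2023.
- P. Kacham, D. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.
- G. Minton, E. Price. Improved concentration bounds for Count-Sketch. *SODA*, 2014.
- D. Needell, J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009.
- G. Omiya, P.-L. Poirion, A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.
- D. Rothchild et al. FetchSGD: communication-efficient federated learning with sketching. arXiv:2007.07682, 2020.
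- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- P. Yue et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

# Supplementary

## A Proofs

**Proof of Lemma 1.** Let $U_j$ attain the maximum in $\nu(2^j)$. It is empty for all sufficiently negative $j$. The sets $E_j=U_j\setminus\bigcup_{i<j}U_i$ are disjoint subsets of $\operatorname{supp}u$, and $U_j\subseteq\bigcup_{i\le j}E_i$. Since $\|u_{E_i}\|\le2^i$, we have $\|u_{E_i}\|_1\le2^i\sqrt{|E_i|}$. By Cauchy–Schwarz,

$$\nu(2^j)\le\Big(\sum_{i\le j}2^{i-j}\sqrt{|E_i|}\Big)^2\le2\sum_{i\le j}2^{i-j}|E_i|.$$

The sum over $j$ is at most $4\sum_i|E_i|\le4s$. ∎

### A.1 Proof of the main theorem

Fix an $s$-sparse $u$ with $\Gamma(u)=\Gamma_s$, and define $\nu$ from it. We use the following description of one step, proved in A.2.

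**Lemma 2.** Let $m>0$, $w^+=\text{Step}(w,m,B)$ and $\eta=n\sigma^2/(LB)$.

- (a) $\mathbb E\,\Gamma(w^+)\le\Gamma(w)+\eta$.
- (b) If $X>0$, $X\ge\Gamma(w)+\Gamma_s$ and $m\ge\nu(\sqrt{8X/\mu})$, then $\mathbb E\,\Gamma(w^+)\le X/8+2\Gamma_s+3\eta$.

**Proof of Theorem 1.**

*Number of rounds.* A level-$m$ sketch has $O(\min\{d,\ell+m\sqrt\kappa\,\ell\})$ entries. A step therefore takes $2nB+O(\tau+m\kappa\ell/k)$ rounds, and at level $s$ it takes $2nB+O(\tau_1)$ rounds.

The search takes $O(N\tau+Ns\kappa\ell/(Qk))=O(N\tau)$ rounds. The finishing phase takes at most $T/4+O(J\tau_1)$ rounds. For a small enough $c_0\le1$, the total is at most $T$.

*The finishing phase.* Since $\nu\le s$, Lemma 2(b) with $X\downarrow\Gamma(w)+\Gamma_s$ shows that step $j$ satisfies

$$\mathbb E\,\Gamma(w^+)\le\tfrac18\Gamma(w)+\tfrac{17}8\Gamma_s+\frac{48n^2\,2^{J-j}\sigma^2}{LT}.$$

Let $\bar w$ be the point at which this phase starts. Unrolling the recursion and using $n\le41\sqrt\kappa$ gives

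$$\mathbb E[\Gamma(\hat w)\mid\text{search}]\le8^{-J}\Gamma(\bar w)+\tfrac{17}7\Gamma_s+O\left(\frac{\sigma^2}{\mu T}\right).\tag{4}$$

Also $8^{-J}\le8e^{-c_0T/\tau_1}$. If $T<C_0T_0$, then $\bar w=w_0$ and part 1 follows. Assume from now on that $T\ge C_0T_0$.

*Noise from the search.* Put $\rho=T/\tau$. We have $\tau_1\le\tau Q\le\sqrt\kappa+3s\kappa\ell/k$ and $Q\le1+\sqrt\kappa\,\ell$. Hence $\tau r\le6T_0$ and $\rho\ge C_0r/6$. Using $J\ge c_0\rho/Q-1$ and $\ln\rho\le\ln(2Q/c_0)+c_0\rho/(2Q)$, we get

$$J-\ln\rho\ge\frac{c_0C_0}{12}\ln(eQ)-\ln\frac{2eQ}{c_0}\ge2$$

when $C_0$ is large. In the search, the quantity $\eta$ of Lemma 2 is at most $41\sigma^2/(\mu\tau)$, so $N\eta\le41\rho^2\sigma^2/(\mu T)$. Therefore

$$8^{-J}\le\tfrac1{64},\qquad 8^{-J}N\eta\le\frac{\sigma^2}{\mu T}.\tag{5}$$

For every choice of levels, Lemma 2(a) gives $\mathbb E\,\Gamma(\bar w)\le\Delta+N\eta$. Together with (4) and (5), this proves part 1.

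*The search as a supermartingale.* Let $w_0,\dots,w_N$ be the iterates of the search when it is run regardless of the test on $\sum_tm_t$. In this process $m_{t+1}$ is independent of the first $t$ steps. Define

$$F=\Gamma_s+N\eta,\qquad X_t=\Gamma(w_t)+\Gamma_s+(N-t)\eta,\qquad \varepsilon_1=\Delta e^{-N/4}+8F.$$

By Lemma 2(a), the conditional mean of $X_{t+1}$, given the past and $m_{t+1}$, is at most $X_t$. Call $m_{t+1}$ *sufficient* if $m_{t+1}\ge\nu(\sqrt{8X_t/\mu})$. If it is sufficient and $X_t>\varepsilon_1$, Lemma 2(b) bounds that conditional mean by

$$X_t/8+3F\le X_t/2.$$

Let $\mathcal H$ be the event that $X_t\le\varepsilon_1$ for some $0\le t\le N$. Conditioning on the first such time gives

$$\mathbb E[\Gamma(w_N)\mathbf 1_{\mathcal H}]\le\varepsilon_1.\tag{6}$$

To bound $\Pr(\mathcal H^c)$ we may assume $X_0>\varepsilon_1$. Then $\varepsilon_1\ge X_0e^{-N/4}>0$.

*A concave potential.* Let $\lambda_j=\ln(\mu4^j/8)$ and

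$$b(y)=\frac{8r}{s}\sum_{j\in\mathbb Z}\nu(2^j)\,e^{-|y-\lambda_j|/2}.$$

Lemma 1 gives $b\le32r$ and $\int_{\mathbb R}b\le128r$. The function $b$ is Lipschitz, with $|b'|\le b/2$ almost everywhere.

If $R=\sqrt{8x/\mu}$ lies in $(2^{j-1},2^j]$, then $\nu(R)\le4\nu(2^j)$ and $e^{-|\ln x-\lambda_j|/2}\ge1/2$. Thus $b(\ln x)\ge r\nu(R)/s$. For $0<v\le s$ we have $\Pr(m_{t+1}\ge v)=\min\{1,s/(rv)\}$. Hence, when $X_t>0$,

$$\Pr(m_{t+1}\text{ is sufficient}\mid\text{past})\ge\frac1{1+b(\ln X_t)}.\tag{7}$$

Set $\gamma=1/(66r)$, so that $\gamma(1+b)\le1/2$, and define

$$\Phi(x)=x^\gamma\exp\Big(\gamma\int_{-\infty}^{\ln x}b(y)\,dy\Big),\qquad\Phi(0)=0.$$

Then $x\Phi'(x)=\gamma(1+b(\ln x))\Phi(x)$, and almost everywhere

$$\frac{d}{dy}\ln\Phi'(e^y)=\frac{b'(y)}{1+b(y)}+\gamma(1+b(y))-1\le0.$$

So $\Phi$ is increasing and concave.

Suppose $X_t>\varepsilon_1$. By Jensen's inequality, the conditional mean of $\Phi(X_{t+1})$ is at most $\Phi(X_t)$ for every level. For a sufficient level it is at most

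$$\Phi(X_t/2)\le\Phi(X_t)-\tfrac12X_t\Phi'(X_t)=\Big(1-\tfrac\gamma2\big(1+b(\ln X_t)\big)\Big)\Phi(X_t).$$

Averaging over the level with (7) gives $\mathbb E[\Phi(X_{t+1})\mid\text{past}]\le(1-\gamma/2)\Phi(X_t)$. We iterate this on the event that the process has stayed above $\varepsilon_1$:

$$\Pr(\mathcal H^c)\le e^{-\gamma N/2}\frac{\Phi(X_0)}{\Phi(\varepsilon_1)}\le e^{-\gamma N/2+\gamma N/4+128r\gamma}\le e^{2-N/(264r)}.$$

*Conclusion.* The variables $m_t/s$ are independent, lie in $[0,1]$, and have mean $(1+\ln r)/r\le2/Q$. By the Chernoff bound, the test on $\sum_tm_t$ fails with probability at most $e^{-2N/(3Q)}\le e^{-2N/(3r)}$.

Let $\mathcal E$ be the event that the test passes and $\mathcal H$ occurs. Since $N/r\ge c_0T/(6T_0)-1$, we have $\Pr(\mathcal E^c)\le e^{-cT/T_0}$ for $T\ge CT_0$. On $\mathcal E$ we have $\bar w=w_N$. Substituting (6) into (4) and applying (5) proves part 2, because $\frac{17}7+\frac8{64}<3$. ∎

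### A.2 One stage and one step

**Lemma 3.** Let $x_n=\text{Stage}(w,V,m,B)$, $\eta=n\sigma^2/(LB)$ and $\chi=\mathbf 1\{m>0\}$. Let $p=w+v_1+v_2$ with $v_1\in V$. If $m=0$, require $v_2=0$ and read $0/0$ as $0$. Then

$$\mathbb E\,\Gamma(x_n)\le\Big(1+\frac\chi2\Big)\Gamma(p)+\frac{8L}{n^2}\Big(\|v_1\|^2+\|v_2\|^2+\frac{\|v_2\|_1^2}{2m}\Big)+\eta.$$

**Proof.** At level $0$, set $\hat g_t=g_t$ for the analysis. This does not affect the iterates. On $V\times\mathbb R^d$, put

$$\theta_t=(\alpha_t,\beta_t),\qquad v=(v_1,v_2),\qquad\Lambda(\alpha,\beta)=\tfrac12\|\alpha\|^2+\Psi_m(\beta).$$

The function $\Lambda$ is convex and $1$-smooth, and $z_t-w$ is the sum of the two components of $\nabla\Lambda(\theta_t)$. We track

$$Y_t=A_t\big(f(x_t)-f(p)\big)+\Lambda(\theta_t)-\langle\theta_t,v\rangle,\qquad Y_0=0.$$

Fix $t$ and condition on the past. Write $a=a_t$, $h=\nabla f(y_t)$ and $\varsigma^2=\sigma^2/B$. Note that $4La^2\le A_t$ and $a\le n/(8L)$.

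Let $\theta'=\theta_t+a(P_Vh,h)$, so that $\theta'-\theta_{t-1}$ has mean zero. Apply Lemma 4 of Appendix C conditionally on $g_t$, and then apply smoothness to the noise $g_t-h$. This gives

$$\mathbb E\Lambda(\theta')-\Lambda(\theta_{t-1})\le\epsilon_t:=\frac{a^2}2\Big(3\varsigma^2+\frac{\chi\|h\|^2}n\Big).$$

Two applications of (2) to $\Lambda$ give

$$\tfrac12\mathbb E\|\nabla\Lambda(\theta')-\nabla\Lambda(\theta_{t-1})\|^2\le\epsilon_t,$$

$$\Lambda(\theta_t)+a\langle h,z_t-w\rangle+\tfrac12\|\nabla\Lambda(\theta_t)-\nabla\Lambda(\theta')\|^2\le\Lambda(\theta').$$

The quantity $\|z_t-z_{t-1}\|^2$ is at most four times the sum of these two squared gradient differences. Hence

$$\mathbb E\Big[\Lambda(\theta_t)+a\langle h,z_t-w\rangle+\tfrac18\|z_t-z_{t-1}\|^2\Big]\le\Lambda(\theta_{t-1})+2\epsilon_t.\tag{8}$$

Since $x_t-y_t=(a/A_t)(z_t-z_{t-1})$, smoothness of $f$ gives

$$A_tf(x_t)\le A_tf(y_t)+a\langle h,z_t-z_{t-1}\rangle+\tfrac18\|z_t-z_{t-1}\|^2.\tag{9}$$

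We also have $\mathbb E\langle\theta_t-\theta_{t-1},v\rangle=-a\langle h,p-w\rangle$ and $a(y_t-z_{t-1})=A_{t-1}(x_{t-1}-y_t)$. Combining these identities with (8) and (9),

$$\mathbb EY_t-Y_{t-1}\le A_{t-1}\big[f(y_t)+\langle h,x_{t-1}-y_t\rangle-f(x_{t-1})\big]+a\big[f(y_t)+\langle h,p-y_t\rangle-f(p)\big]+2\epsilon_t.$$

The first bracket is nonpositive. By (2), the second is at most $-\|h-\nabla f(p)\|^2/(2L)$. Since $\|\nabla f(p)\|^2\le2L\Gamma(p)$,

$$2\epsilon_t\le\frac{A_t\varsigma^2}L+\frac{\chi a\|h\|^2}{8L}\le\frac{A_t\varsigma^2}L+\frac{a\|h-\nabla f(p)\|^2}{4L}+\frac{\chi a}2\Gamma(p).$$

Thus $\mathbb EY_t-Y_{t-1}\le\chi a\Gamma(p)/2+A_t\varsigma^2/L$. Summing over $t$ gives $\mathbb EY_n\le A_n(\chi\Gamma(p)/2+\eta)$.

Finally, $\Lambda(\theta_n)-\langle\theta_n,v\rangle\ge-\frac12\|v_1\|^2-\Psi_m^*(v_2)$. Apply (3) and divide by $A_n=n^2/(16L)$. ∎

**Proof of Lemma 2.** Let $x$ be the output of the first stage, and condition on it. Lemma 3 for the second stage with $p=w$ gives (a).

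Now take $p=x$. Since $\|x-w\|^2\le4(\Gamma(x)+\Gamma(w))/\mu$ and $n^2\ge1600\kappa$,

$$\mathbb E[\Gamma(w^+)\mid x]\le\Gamma(x)+\tfrac1{50}\big(\Gamma(x)+\Gamma(w)\big)+\eta.\tag{10}$$

It remains to bound $\mathbb E\,\Gamma(x)$. Let $R^2=8X/\mu$. Strong convexity gives

$$\|u-w\|^2\le\frac{4(\Gamma(w)+\Gamma_s)}{\mu}\le\frac{R^2}2.$$

Put $U=\operatorname{supp}u\setminus S$ and $U'=S\setminus\operatorname{supp}u$. Then $|U'|\ge|U|$, and the choice of $S$ implies $\|w_U\|\le\|w_{U'}\|=\|(u-w)_{U'}\|$.

Write $u=w+v_1+v_2$ with $v_1=u_S-w\in V$ and $v_2=u_U$. Then

$$\|v_1\|^2=\|(u-w)_{U^c}\|^2+\|w_U\|^2\le R^2,\qquad\|v_2\|^2\le2\|(u-w)_U\|^2+2\|w_U\|^2\le R^2.$$

By the definition of $\nu$, we have $\|v_2\|_1^2\le\nu(R)R^2\le mR^2$. Lemma 3 with $p=u$ yields

$$\mathbb E\,\Gamma(x)\le\tfrac32\Gamma_s+\frac{20LR^2}{n^2}+\eta\le\tfrac32\Gamma_s+\frac X{10}+\eta.$$

Substituting this and $\Gamma(w)\le X$ into (10) proves (b). ∎

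## B Proof of the lower bound

The letters introduced in this appendix are local to it. Logarithms are in base $2$.

**The instances.** Take $M$ groups, each with $n\ge2$ cells, where each cell has $q\ge q_0:=2^{120}$ coordinates. Let $N=Mn$, and suppose $Nq\le d$ and $4n\le\kappa$. Group $g$ has a known weight $t_g>0$.

Worker 1 holds one coordinate $a_c$ in each cell $c$. Let $A_g$ be the set of its coordinates in group $g$, and let $A=\bigcup_gA_g$. Worker 2 holds a bit for every coordinate of every cell. Let $b_c\in\{0,1\}^q$ be the bits of cell $c$, and let $Z$ be the set of coordinates whose bit is $0$. The local functions are

$$f_1(w)=\sum_g\Big(\sum_{i\in A_g}w_i-t_g\Big)^2+n\sum_{i\notin A}w_i^2,\qquad f_2(w)=n\sum_{i\in Z}w_i^2.$$

The *pattern* of an input is $z=(b_c(a_c))_c\in\{0,1\}^N$. It is *valid* if each group contains exactly one $1$. In that case let $j_g$ be the unique element of $A_g\setminus Z$.

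For a valid input, $f=(f_1+f_2)/2$ vanishes at $w^*=\sum_gt_ge_{j_g}$. Its Hessian is at most $2nI$. The Hessian is also at least $I/2$, because

$$\sum_{i\in A_g}v_i^2\le2\Big(\sum_{i\in A_g}v_i\Big)^2+2n\sum_{i\in A_g\setminus\{j_g\}}v_i^2.$$

After multiplication by $2\mu$, the instance lies in the required class. We work with the unscaled one, for which $\Delta=\frac12\sum_gt_g^2$.

**Claim.** A protocol with $\mathbb Ef(\hat w)\le M\min_gt_g^2/80$ on all valid inputs has cost at least $N\log q/40$.

**Proof.** In each group, guess the cell that contains the largest entry of $\hat w$. A wrong guess contributes at least $t_g^2/2$ to $\|\hat w-w^*\|^2$, which is at most $4f(\hat w)$. So the guess in a uniformly random group is correct with probability at least $0.9$.

Fix the random coins. The transcripts are then prefix-free and correspond to disjoint rectangles of inputs. Let $P_z$ be the uniform distribution on inputs with pattern $z$. Under $P_z$ the cells are independent. Fix a valid $z$, let $\Pi$ be the transcript, and let $C_z$ be its expected length.

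*Information per cell.* Let $R_c=(a_{<c},b_{>c})$, and define the nonnegative entropy deficits

$$\delta_c=\log q-H(a_c\mid R_c,\Pi),\qquad\delta'_c=q-H(b_c\mid R_c,\Pi).$$

We have $H(a,b)=N\log q+Nq-N$ and $H(\Pi)\le C_z$. By the chain rule, and because conditioning reduces entropy,

$$\sum_cH(a_c\mid R_c,\Pi)\ge H(a\mid b,\Pi)\ge N\log q-N-C_z,$$

$$\sum_cH(b_c\mid R_c,\Pi)\ge H(b\mid a,\Pi)\ge Nq-N-C_z.$$

Hence

$$\sum_c(\delta_c+\delta'_c)\le2(C_z+N).\tag{11}$$

*Adding an intersection.* Let $z_c=0$, and fix values of $(R_c,\Pi)$ that have positive probability. Given $R_c$, the variables $a_{>c}$ and $b_{<c}$ are independent of each other and of cell $c$. So the probability of the transcript's rectangle, as a function of $(a_c,b_c)$, is proportional to $\alpha(a_c)\beta(b_c)$ for some probability vectors $\alpha,\beta$.

Let $p_0$ and $p_1$ be the probabilities that $b_c(a_c)$ equals $0$ and $1$ under $\alpha\times\beta$. There are equally many pairs $(a_c,b_c)$ of each kind. Thus replacing $P_z$ by $P_{z+e_c}$ multiplies the probability of the fixed $(R_c,\Pi)$ by $p_1/p_0$. Under $P_z$, the posterior $\pi$ of $(a_c,b_c)$ is $\alpha\times\beta$ conditioned on $b_c(a_c)=0$.

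Define

$$\mathcal X=\{i:\alpha(i)>q^{-1/2}\},\qquad\mathcal Y=\Big\{y\in\{0,1\}^q:\sum_{i\notin\mathcal X}\alpha(i)(-1)^{y(i)}>\tfrac1{20}\Big\}.$$

The uniform measure of $\mathcal X$ is at most $q^{-1/2}$. By Hoeffding's inequality, that of $\mathcal Y$ is at most $e^{-\sqrt q/800}\le q^{-1/2}$.

In $p_0-p_1=\sum_{i,y}\alpha(i)\beta(y)(-1)^{y(i)}$, the pairs with $i\notin\mathcal X$ and $y\notin\mathcal Y$ contribute at most $1/20$. The other pairs contribute at most $p_0\,\pi(a_c\in\mathcal X\text{ or }b_c\in\mathcal Y)$. Since $p_1<p_0$ forces $p_0>1/2$,

$$(1-p_1/p_0)_+\le\tfrac1{10}+\pi(a_c\in\mathcal X)+\pi(b_c\in\mathcal Y).$$

By data processing for relative entropy, a distribution with entropy deficit $\delta$ gives mass at most $2(\delta+1)/\log q$ to a set of uniform measure at most $q^{-1/2}$. Averaging over $(R_c,\Pi)$, every set $\mathcal T$ of transcripts satisfies

$$P_{z+e_c}(\mathcal T)\ge P_z(\mathcal T)-\frac1{10}-\frac{2(\delta_c+\delta'_c+2)}{\log q}.\tag{12}$$

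*Symmetry.* Choose a uniform valid $z$, and a uniform $c$ among its $N-M\ge N/2$ zeros. Let $\mathcal T$ consist of the transcripts whose guess in the group of $c$ is the cell marked by $z$.

Given $z+e_c$, that cell is equally likely to be either of the two marked cells of the group. So the average of $P_{z+e_c}(\mathcal T)$ is at most $1/2$. Average (12) over $z$, $c$ and the coins, and use (11). If $C$ is the cost of the protocol, then

$$\frac12\ge0.9-0.1-\frac{8C/N+12}{\log q}.$$

As $\log q\ge120$, this gives $C\ge N\log q/40$. ∎

**Proof of Theorem 2.** Assume $d\ge q_0^2$.

For part 1, take all $t_g=1$ and

$$M=\min\{s,\lfloor d/(2q_0)\rfloor\},\qquad n=\min\{\lfloor\kappa/4\rfloor,\lfloor d/(Mq_0)\rfloor\},\qquad q=\lfloor d/N\rfloor.$$

Then $n\ge2$, $D/(2q_0)\le N\le D$ and $q\ge\max\{q_0,d/(2D)\}$. The minimizer is $s$-sparse and $\Delta/40=M/80$. The claim gives the bound.

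For part 2, take $M=sJ$, with $s$ groups of weight $2^{-j}$ for each $j=0,\dots,J-1$. Let $n=\lfloor\kappa/4\rfloor$ and $q=\lfloor d/N\rfloor\ge\sqrt d$. Since $4^{-J}\Delta/40\le M\min_gt_g^2/80$, the claim gives $\Omega(s\kappa J\log d)$.

Let $K$ consist of the vectors $\sum_gt_ge_{i_g}$ with $i_g$ in group $g$. The nonzero entries of a difference $v\ne0$ of two such vectors have magnitudes $2^{-j}$, with at most $2s$ entries for each $j$. Splitting the entries at a threshold $x>0$ gives $\|v\|_1\le\|v\|^2/x+4sx$. The choice $x=\|v\|/(2\sqrt s)$ yields $\|v\|_1\le4\sqrt s\,\|v\|$. ∎

## C Sketching

**Lemma 4.** For $m>0$, the estimate $\hat g$ from a level-$m$ sketch of $g$ is unbiased. For all $\beta\in\mathbb R^d$ and $a\in\mathbb R$,

$$\mathbb E\,\Psi_m\big(\beta+a(\hat g-g)\big)\le\Psi_m(\beta)+\frac{a^2\|g\|^2}{2n}.$$

**Proof.** We may assume that $g\ne0$ and that a sketch is actually sent. Let it have $p=2q+1$ rows and $c$ columns, and put $\varsigma=\|g\|/\sqrt c$.

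*One row.* The error $X$ of one row at coordinate $i$ is symmetric and has variance at most $\varsigma^2$. Since $c\ge2$, its characteristic function

$$\varphi(\omega)=\prod_{j\ne i}\Big(1-\frac1c+\frac{\cos(\omega g_j)}c\Big)$$

is nonnegative. Also $\varphi(\omega)\ge1-\omega^2\varsigma^2/2\ge1/2$ for $|\omega|\le1/\varsigma$. Following Minton and Price (2014), for $0<x\le\varsigma$ we get

$$\Pr(|X|\le x)\ge\mathbb E\Big(1-\frac{|X|}x\Big)_+=\frac1\pi\int_{\mathbb R}\varphi(\omega)\frac{1-\cos x\omega}{x\omega^2}\,d\omega\ge\frac{11x}{24\pi\varsigma}\ge\frac x{7\varsigma}.$$

Here we restricted the integral to $|\omega|\le1/\varsigma$ and used $1-\cos y\ge11y^2/24$ for $|y|\le1$.

*The median.* The error $\xi_i=\hat g_i-g_i$ is the median of $p$ independent copies of $X$. It is bounded and symmetric, so its odd moments vanish. In particular, $\hat g$ is unbiased.

For $0<t\le1$ we have $\Pr(X>t\varsigma)\le1/2-t/14$. Hoeffding's inequality gives $\Pr(|\xi_i|>t\varsigma)\le2e^{-pt^2/98}$. By monotonicity, this probability is at most $2e^{-pt^2/1568}$ for all $0<t\le4$.

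For $t\ge4$ we have $\Pr(X>t\varsigma)\le1/(2t^2)$. A union bound over sets of rows gives $\Pr(|\xi_i|>t\varsigma)\le2(\sqrt2/t)^p$.

Integrating these tails, for integers $1\le j\le q/2$,

$$\mathbb E(\xi_i/\varsigma)^{2j}\le2\,j!\Big(\frac{1568}p\Big)^j+2\cdot16^je^{-p}\le(2j-1)!!\Big(\frac{6272}p\Big)^j,$$

where the last step uses $e^{-p}\le j!/p^j$.

*The potential.* Put $v=6272a^2\varsigma^2/p$. Since $\binom q{2j}(2j-1)!!\le\binom{q/2}jq^j$, the binomial theorem gives

$$\mathbb E(\zeta_i+a\xi_i)^q\le(\zeta_i^2+qv)^{q/2}\quad\text{for every }\zeta\in\mathbb R^d.$$

By Jensen's inequality and the triangle inequality in $\ell_{q/2}$,

$$\mathbb E\|\zeta+a\xi\|_q^2\le\Big(\sum_i(\zeta_i^2+qv)^{q/2}\Big)^{2/q}\le\|\zeta\|_q^2+qv\,d^{2/q}\le\|\zeta\|_q^2+\frac{a^2\|g\|^2}{2mn}.$$

The last inequality uses $d^{2/q}\le e$, $p\ge2q$ and $c\ge20000\,mn$.

Let $\zeta$ attain the minimum in $\Psi_m(\beta)$. Then $\Psi_m(\beta+a\xi)\le m\|\zeta+a\xi\|_q^2+\frac12\|\beta-\zeta\|^2$. Taking expectations proves the lemma. ∎
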